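# Sharp Versions of the Sard Theorem for Continuous Selections over Uncountable Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Clarke critical values of continuous selections of a family of maps from an open subset of $\mathbb R^n$ to $\mathbb R^p$. The family is indexed by a compact metric space $T$ and is locally Lipschitz jointly in the index and the variable. For $n=p$, the Sard theorem holds for all continuous selections of all essentially smooth families (jointly strictly differentiable at almost every point) if and only if no Lipschitz function maps $T$ onto $[0,1]$. For $n>p$, put $q=n-p+1$, and let the maps be $C^{k,\alpha}$, $s=k+\alpha\ge q$, with jointly continuous first derivatives. The Sard theorem then holds when the packing dimension of $T$ is less than
$$\min\Big\{\frac{s-q}{s-1},\ \frac{s-q+1}{2s},\ \frac1{q+1}\Big\},$$
and it can fail at this value. For countable $T$, the class $C^{n-p,1}$ suffices. These results extend a theorem of Ha for finite families and a theorem of Barbet, Dambrine, Daniilidis and Rifford for countable ones.

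*Keywords:* Sard theorem, continuous selection, essentially smooth Lipschitz map, Clarke critical value, packing dimension.

*2020 Mathematics Subject Classification:* 49J52, 58K05, 28A78.

## 1. Introduction

By the theorem of Sard [17], the critical values of a $C^{n-p+1}$ map from an open subset of $\mathbb R^n$ to $\mathbb R^p$, $n\ge p$, form a null set. Whitney [19] had already shown that $C^1$ regularity is not enough in general. For $n>p$, Bates [3] lowered the hypothesis to $C^{n-p,1}$. Quantitative, Hölder and Sobolev versions can be found in [20, 15, 9].

For a locally Lipschitz map, criticality is defined through the Clarke subdifferential [6], and the theorem fails even when $n=p=1$. Positive results are known for *continuous selections*, that is, for continuous maps which agree at each point with some member of a given family $(f_t)_{t\in T}$. Barbet, Dambrine and Daniilidis [1] treated real functions of class $C^n$ indexed continuously by a countable compact set. Together with Rifford [2], they extended this to $\mathbb R^p$-valued maps of class $C^{n-p+1}$, by means of a "preparatory Sard theorem". For $n=p$ and finite $T$, Ha [10, Theorems 3.2 and 4.1] replaced $C^1$ maps by essentially smooth Lipschitz maps, a class studied by Borwein and Moors [5].

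In all these selection theorems $T$ is countable. We determine how large it may be, for families that depend on $t$ in a Lipschitz way.

* **The case $n=p$** (Theorem 4.1). For essentially smooth families, Ha's theorem holds on exactly those compact metric spaces which admit no Lipschitz map onto $[0,1]$. These include all spaces of zero length.
* **The case $n>p$** (Theorems 4.2 and 4.3). For $C^{k,\alpha}$ maps with jointly continuous first derivatives, the number displayed in the abstract is the exact threshold for the packing dimension of $T$. Hausdorff dimension cannot be used instead. For countable $T$ and members of class $C^{n-p}$, every continuous selection satisfies the Sard theorem as soon as each member does. This lowers the smoothness in [1, 2] from $C^{n-p+1}$ to $C^{n-p,1}$.

The threshold cannot be reached through a preparatory theorem alone, because that theorem can fail below it (Remark 4.10). The additional ingredient is an entropy inequality which uses, at many scales, the fact that all the critical values belong to one Lipschitz map.

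Section 2 collects definitions and known results. Section 3 gives a preparatory Sard theorem, Section 4 contains the selection theorems and the examples showing that they are sharp, and Section 5 presents applications.

## 2. Preliminaries

**Notations.** Throughout, $\Omega\subset\mathbb R^n$ is open, $n\ge p\ge1$, $q=n-p+1$, and $(T,\rho)$ is a nonempty compact metric space. We write mes for Lebesgue measure and $\mathcal H^m$ for Hausdorff measure. A real number $s>1$ is always written $s=k+\alpha$, with $k\ge1$ an integer and $0<\alpha\le1$. The letter $C$ denotes constants that may change from line to line.

The Hausdorff and upper box dimensions are denoted by $\dim_H$ and $\overline{\dim}_B$. The packing dimension is
$$\dim_PS=\inf\Big\{\sup_i\overline{\dim}_BS_i:\ S=\bigcup_{i=1}^\infty S_i\Big\}.$$
It is stable under countable unions, subadditive on products, and at least $\dim_HS$.

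For a locally Lipschitz map $h:\Omega\to\mathbb R^p$, the Clarke subdifferential $\partial h(x)$ is the convex hull of all limits of derivatives $h'(x_i)$ with $x_i\to x$. We put
$$\mathrm{Cri}_Ch=\{x\in\Omega:\ \operatorname{rank}A<p\text{ for some }A\in\partial h(x)\},$$
and call the points of $h(\mathrm{Cri}_Ch)$ Clarke critical values. The map $h$ is *essentially smooth* if $\partial h(x)$ is a singleton for almost every $x$, or equivalently if $h$ is strictly differentiable almost everywhere.

**Definition 2.1.** Let $f_t:\Omega\to\mathbb R^p$, $t\in T$.

(i) These maps form a *Lipschitz family* if $(t,x)\mapsto f_t(x)$ is Lipschitz on $T\times Q$ for every compact $Q\subset\Omega$.

(ii) A Lipschitz family is *smooth at $x$* if every $f_t$ is differentiable at $x$ and, for all $t\in T$ and $\epsilon>0$, there are a neighborhood $S$ of $t$ and a ball $B$ centered at $x$ such that
$$|f_u(z)-f_u(z')-f_t'(x)(z-z')|\le\epsilon|z-z'|\qquad(u\in S,\ z,z'\in B).$$
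It is *essentially smooth* if it is smooth at almost every $x$.

(iii) A Lipschitz family is a *$C^1$ family* if $f_t'(x)$ exists everywhere and is continuous in $(t,x)$. It has *order $s$* if, in addition, each $f_t$ is locally $C^{k,\alpha}$. The $C^{k,\alpha}$ norms need not be bounded in $t$.

(iv) A *continuous selection* is a continuous map $h:\Omega\to\mathbb R^p$ for which
$$T(x):=\{t\in T:\ f_t(x)=h(x)\}$$
is nonempty for every $x\in\Omega$.

**Remark 2.2.** For finite $T$, condition (ii) says that each $f_t$ is essentially smooth, which is the hypothesis of [10]. A $C^1$ family is smooth at every point.

Suppose only that $f_t(x)$ is jointly continuous, and locally Lipschitz in $x$ uniformly in $t$. Then (i) holds after adding $\sum_i2^{-i}\min\{1,\sup_{Q_i}|f_t-f_u|\}$ to $\rho(t,u)$, where $(Q_i)$ is a compact exhaustion of $\Omega$. This does not change the topology of $T$. Hence Lipschitz dependence on $t$ is no restriction in our statements about countable index sets.

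**Definition 2.3.** The space $T$ is *thin* if $\operatorname{mes}\varphi(T)=0$ for every Lipschitz function $\varphi:T\to\mathbb R$.

Real Lipschitz functions extend from subsets, so every real Lipschitz image of a subset of a thin space is null. A compact set $K\subset\mathbb R$ of positive measure is mapped onto a nondegenerate interval by $y\mapsto\operatorname{mes}(K\cap(-\infty,y])$. Therefore $T$ is thin exactly when no Lipschitz function maps it onto $[0,1]$.

**Example 2.4.** (i) If $\mathcal H^1(T)=0$, then $T$ is thin. There are also thin compact planar sets of positive length [18, 12]. No compact space with $\dim_HT>1$ is thin [13].

(ii) Let $\phi_0,\dots,\phi_m$ be essentially smooth Lipschitz maps and let $T\subset\mathbb R^m$ be compact. Then $f_t=\phi_0+\sum_it_i\phi_i$ is an essentially smooth family.

We shall use the following known results.

**Theorem 2.5.** (i) (Sard [17]) The critical values of a $C^r$ map from an $m$-dimensional $C^r$ submanifold of $\mathbb R^n$ to $\mathbb R^p$ form a null set if $r\ge\max\{1,m-p+1\}$.

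(ii) (Bates [3]) If $n>p$, the critical values of a locally $C^{n-p,1}$ map $\Omega\to\mathbb R^p$ form a null set.

(iii) (Yomdin [20]; see [9, Theorem 2.3]) Let $m\ge p$, let $P:\mathbb R^m\to\mathbb R^p$ be a polynomial of degree at most $k$, let $Q$ be a cube of side $\delta$, and let $0<\eta\le1$. Consider the points $x\in Q$ where $\|P'(x)\|\le1$ and the $p$-th singular value of $P'(x)$ is at most $\eta$. Their image under $P$ can be covered by $C(m,p,k)\eta^{1-p}$ balls of radius $\eta\delta$.

(iv) (Frostman's lemma and lifting of measures [14, Theorems 8.8 and 1.20]) Let $E$ be a compact metric space, let $\pi:E\to\mathbb R^p$ be continuous, and let $0<D<\dim_H\pi(E)$. Then there is a Borel probability measure $\mu$ on $E$ such that $\mu(\pi^{-1}(B))\le Cr^D$ for every ball $B$ of radius $r$.

## 3. A version of the preparatory Sard theorem

In this section $(f_t)_{t\in T}$ is a $C^1$ family. The following notion is that of [2, 10], applied to all finite subfamilies at once.

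**Definition 3.1.** A point $y$ is a *strongly critical value* of the family if there are $x\in\Omega$ and $t_0,\dots,t_m\in T$ such that $f_{t_i}(x)=y$ for all $i$ and some convex combination of the $f_{t_i}'(x)$ has rank less than $p$.

**Theorem 3.2.** *Let $\Sigma$ be the set of strongly critical values.*

(i) *Let $n>p$ and let $T$ be countable. If each $f_t$ is $C^{n-p}$ and has a null set of critical values, then $\operatorname{mes}\Sigma=0$.*

(ii) *If the family has order $s$ and $d=\dim_PT\le1$, then*
$$\dim_H\Sigma\le p-1+d+q\max\{d,1/s\}.$$

As in the usual proof of the transversality theorem, we restrict a map to a manifold on which the relevant equations hold. For $0\le j\le n$, $\tau=(t_0,\dots,t_j)\in T^{j+1}$ and $c\in\{1,\dots,p\}^j$, put
$$F_{\tau,c}=\big(f_{t_i}^{c_i}-f_{t_0}^{c_i}\big)_{i=1}^j:\Omega\to\mathbb R^j,$$
where superscripts denote components. Let $W_{j,c}$ be the set of pairs $(\tau,x)$ satisfying
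$$F_{\tau,c}(x)=0,\qquad\operatorname{rank}F_{\tau,c}'(x)=j,\qquad f_{t_0}'(x)\big(\ker F_{\tau,c}'(x)\big)\ne\mathbb R^p.$$
Let $\Sigma_j$ be the set of values $f_{t_0}(x)$ with $(\tau,x)\in\bigcup_cW_{j,c}$. In particular, $\Sigma_0$ is the union of the sets of critical values of the maps $f_t$.

**Lemma 3.3.** *Let $t_0\in I\subset T$, and suppose that $f_t(x)=y$ for all $t\in I$. Put*
$$V=\{v\in\mathbb R^n:\ f_t'(x)v=f_{t_0}'(x)v\text{ for all }t\in I\},\qquad j=n-\dim V.$$
*If $f_{t_0}'(x)V\ne\mathbb R^p$, then $y\in\Sigma_j$.*

*Proof.* The rows of the matrices $f_t'(x)-f_{t_0}'(x)$, $t\in I$, span $V^\perp$. A basis chosen among these rows determines $\tau$ and $c$ with $F_{\tau,c}(x)=0$ and $\ker F_{\tau,c}'(x)=V$. □

The next lemma is Yomdin's Taylor approximation argument [20], applied to a cluster of maps.

**Lemma 3.4.** *Let $m\ge p$ and let $Q\subset\mathbb R^m$ be a closed cube of side $\delta\le1$. Let $\mathcal G$ be a set of maps $Q\to\mathbb R^p$ with $C^{k,\alpha}$ norms at most $M$ and mutual uniform distances at most $M\delta^s$. Then the critical values of all members of $\mathcal G$ together can be covered by $C\delta^{-(s-1)(p-1)}$ balls of radius $\delta^s$, where $C=C(m,p,s,M)$.*

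*Proof.* Let $P_g$ be the Taylor polynomial of degree $k$ of $g$ at the center of $Q$. On $Q$ we have $|g-P_g|\le C\delta^s$ and $\|g'-P_g'\|\le C\delta^{s-1}$.

Fix $g_0\in\mathcal G$ and put $P=P_{g_0}$. Then $|P_g-P|\le C\delta^s$ on $Q$. Rescaling $Q$ to the unit cube and using the equivalence of norms on polynomials of degree at most $k$, we get $\|P_g'-P'\|\le C\delta^{s-1}$ on $Q$. Thus, for a constant $C_1$ and all $g\in\mathcal G$,
$$|g-P|\le C_1\delta^s,\qquad\|g'-P'\|\le C_1\delta^{s-1},\qquad\|P'\|\le C_1\quad\text{on }Q.$$
At a critical point of $g$, the $p$-th singular value of $P'$ is therefore at most $C_1\delta^{s-1}$. Theorem 2.5(iii), applied to $P/C_1$ with $\eta=\delta^{s-1}$, covers all the critical values by $C\delta^{-(s-1)(p-1)}$ balls of radius $2C_1\delta^s$. Each of these is covered by a bounded number of balls of radius $\delta^s$. □

**Proposition 3.5.** *If the family has order $s$ and $d=\dim_PT\le1$, then*
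$$\dim_H\Sigma_j\le p-1+(j+1)d+\frac{q-j}s\quad(0\le j\le q),\tag{1}$$
*and $\dim_H\Sigma_j\le p-1+(q+1)d$ for $j>q$.*

*Proof.* Fix $j$ and $c$, write $F_\tau=F_{\tau,c}$, and put $m=n-j$. Since $W_{j,c}$ is a separable metric space, it suffices to estimate the values coming from a neighborhood of a given point $(\bar\tau,\bar x)\in W_{j,c}$.

After permuting coordinates, write $x=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^j$ so that $A=\partial_\zeta F_{\bar\tau}(\bar x)$ is invertible. Choose a small closed ball $B$ of radius $r$ about $\bar\zeta$, and then a neighborhood $U$ of $\bar\tau$ and a closed cube $Q$ about $\bar\xi$, such that $Q\times B\subset\Omega$ and
$$\|\mathrm{Id}-A^{-1}\partial_\zeta F_\tau(\xi,\zeta)\|\le\tfrac12,\qquad|A^{-1}F_\tau(\xi,\bar\zeta)|\le\tfrac r4\quad\text{on }U\times Q\times B.$$
The map $\zeta\mapsto\zeta-A^{-1}F_\tau(\xi,\zeta)$ is a $\frac12$-contraction of $B$ into its interior. Its fixed point $\varphi_\tau(\xi)$ is the only zero of $F_\tau(\xi,\cdot)$ in $B$. It is Lipschitz in $(\tau,\xi)$, because the contraction is. By the implicit function theorem, each $\varphi_\tau$ is $C^{k,\alpha}$ on $Q$.

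The maps $g_\tau(\xi)=f_{t_0}(\xi,\varphi_\tau(\xi))$ have the same two properties. (For $j=0$, simply take $g_\tau=f_{t_0}$.) If $(\tau,x)\in W_{j,c}\cap(U\times Q\times B)$, then $x$ lies on the graph of $\varphi_\tau$, whose tangent space is $\ker F_\tau'(x)$. Hence $f_{t_0}(x)$ is a critical value of $g_\tau$.

If $j\ge q$, these values lie in a Lipschitz image of $U\times Q$. Its dimension is at most $(j+1)d+n-j\le p-1+(q+1)d$.

Now let $j<q$, so that $m\ge p$, and take $D>(j+1)d$. The set $U$ is a countable union of sets $S$ such that $\overline{\dim}_BS<D$ and the $C^{k,\alpha}(Q)$ norms of $g_\tau$, $\tau\in S$, are bounded. Divide $Q$ into at most $C\delta^{-m}$ cubes of side $\delta$, and divide $S$ into at most $C\delta^{-sD}$ sets of diameter at most $\delta^s$. By Lemma 3.4, the critical values of all $g_\tau$, $\tau\in S$, are covered by
$$C\delta^{-sD-m-(s-1)(p-1)}$$
balls of radius $\delta^s$. They form a set of dimension at most $D+p-1+(q-j)/s$. Finally, let $D$ decrease to $(j+1)d$. □

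*Proof of Theorem 3.2.* In Definition 3.1, take $I=\{t_0,\dots,t_m\}$. Every convex combination of the $f_{t_i}'(x)$ agrees with $f_{t_0}'(x)$ on the space $V$ of Lemma 3.3. Hence $\Sigma\subset\bigcup_j\Sigma_j$. Assertion (ii) follows from Proposition 3.5.

In case (i), $\Sigma_0$ is null by assumption. For $j\ge1$, the set $\{F_{\tau,c}=0,\ \operatorname{rank}F_{\tau,c}'=j\}$ is a $C^{n-p}$ manifold of dimension $n-j\le n-1$. By Theorem 2.5(i), the restriction of $f_{t_0}$ to it has a null set of critical values. The set $\Sigma_j$ is a countable union of such sets. □

## 4. Versions of the Sard theorem for a continuous selection

We now state the three main results.

**Theorem 4.1.** (i) *Let $T$ be thin and let $h$ be a continuous selection of an essentially smooth family $(f_t)_{t\in T}$. Then $h$ is locally Lipschitz and essentially smooth, and*
$$\mathcal H^{n-p}\big(\mathrm{Cri}_Ch\cap h^{-1}(y)\big)=0\quad\text{for almost every }y\in\mathbb R^p.$$
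*In particular, $\operatorname{mes}h(\mathrm{Cri}_Ch)=0$ if $n=p$.*

(ii) *If $T$ is not thin, then for every $n$ there is a $C^1$ family of affine maps $\mathbb R^n\to\mathbb R^n$, indexed by $T$, which has a Lipschitz selection $h$ with $\operatorname{mes}h(\mathrm{Cri}_Ch)>0$.*

For $s\ge q\ge2$, put
$$d_*(q,s)=\min\Big\{\frac{s-q}{s-1},\ \frac{s-q+1}{2s},\ \frac1{q+1}\Big\}.$$
All three terms matter. For example, when $q=2$ they give the minimum for $s$ in $[2,1+\sqrt2]$, $[1+\sqrt2,3]$ and $[3,\infty)$, respectively.

**Theorem 4.2.** *Let $n>p$ and let $h$ be a continuous selection of a $C^1$ family with $d=\dim_PT<1$. Then $h$ is locally Lipschitz, and the following assertions hold.*

(i) *Suppose that $T$ is countable and that each $f_t$ is $C^{n-p}$ with a null set of critical values, as is the case when each $f_t$ is locally $C^{n-p,1}$. Then $\operatorname{mes}h(\mathrm{Cri}_Ch)=0$.*

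(ii) *If the family has order $s$, then*
$$\dim_Hh(\mathrm{Cri}_Ch)\le p-1+\max\Big\{d+\frac{q-d}s,\ 2d+\frac{q-1}s,\ (q+1)d\Big\}.\tag{2}$$
*In particular, $\operatorname{mes}h(\mathrm{Cri}_Ch)=0$ if $s\ge q$ and $d<d_*(q,s)$.*

**Theorem 4.3.** *Let $n>p$ and $s\ge q$. Each of the following classes contains a family of maps $\mathbb R^n\to\mathbb R^p$ with a Lipschitz selection whose set of Clarke critical values has nonempty interior:*

(i) *families of order $s$ with $\dim_PT=d_*(q,s)$, whose members are moreover $C^s$ if $s$ is an integer;*

(ii) *$C^1$ families of affine maps with $\dim_PT=1/(q+1)$;*

(iii) *$C^1$ families of affine maps with $\dim_HT=0$.*

Since $d_*(q,q)=0$, countability in Theorem 4.2(i) cannot be weakened to packing dimension zero, even for maps of class $C^{n-p+1}$.

### 4.1. Essentially smooth families

Three lemmas are needed for Theorem 4.1. In all of them $T$ is thin.

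**Lemma 4.4.** *Let $S\subset T$ and let $\varphi_t:[a,b]\to\mathbb R$, $t\in S$, be nonincreasing functions with $|\varphi_t-\varphi_u|\le L\rho(t,u)$. If $g$ is continuous and $g(\lambda)\in\{\varphi_t(\lambda):t\in S\}$ for every $\lambda\in[a,b]$, then $g(b)\le g(a)$.*

*Proof.* Suppose that $g(a)<g(b)$. For $y\in[g(a),g(b)]$, let $\lambda_y$ be the first point at which $g$ equals $y$, and choose $t_y\in S$ with $\varphi_{t_y}(\lambda_y)=y$. If $y<y'$, then $\lambda_y<\lambda_{y'}$, so
$$y'-y\le\varphi_{t_{y'}}(\lambda_y)-\varphi_{t_y}(\lambda_y)\le L\rho(t_y,t_{y'}).$$
Thus $t_y\mapsto y$ is a well-defined Lipschitz function from a subset of $T$ onto $[g(a),g(b)]$. This contradicts thinness. □

**Lemma 4.5.** *Every continuous selection $h$ of a Lipschitz family is locally Lipschitz. If the family is smooth at $x$, and $v\in\mathbb R^n$, $w\in\mathbb R^p$ satisfy $f_t'(x)v=w$ for all $t\in T(x)$, then $Av=w$ for all $A\in\partial h(x)$.*

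*Proof.* Let all $f_t$ be $L$-Lipschitz on a closed ball in $\Omega$ containing $z$ and $z'$, and let $e\in\mathbb R^p$ be a unit vector. Apply Lemma 4.4 on $[0,1]$ to the functions
$$\lambda\mapsto\langle e,f_t(z+\lambda(z'-z))\rangle-L|z'-z|\lambda.$$
It gives $\langle e,h(z')-h(z)\rangle\le L|z'-z|$, which proves the first assertion.

For the second, fix $\epsilon>0$. By smoothness at $x$ and compactness of $T(x)$, there are an open set $S\supset T(x)$ and an open ball $B$ about $x$, with closure in $\Omega$, such that
$$|f_u(z+\lambda v)-f_u(z)-\lambda w|\le\epsilon\lambda\qquad(u\in S,\ \lambda>0,\ z,z+\lambda v\in B).$$
The set $\{(t,z):f_t(z)=h(z)\}$ is closed and $T$ is compact. After shrinking $B$, we therefore have $T(z)\subset S$ for all $z\in B$.

Lemma 4.4, applied to $\lambda\mapsto\langle e,f_u(z+\lambda v)-\lambda w\rangle-\epsilon\lambda$, shows that the last inequality also holds with $h$ in place of $f_u$. Hence $|h'(z)v-w|\le\epsilon$ wherever $h$ is differentiable in $B$, and so $|Av-w|\le\epsilon$ for all $A\in\partial h(x)$. □

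**Lemma 4.6.** *Let $h$ be a continuous selection of an essentially smooth family. For almost every $x$, one has $f_t'(x)=h'(x)$ for all $t\in T(x)$.*

*Proof.* Fix a coordinate vector $e$, a closed cube $Q$ with rational vertices, and a positive integer $N$ such that $Q+[-1/N,1/N]e\subset\Omega$. Let $E$ be the set of $x\in Q$ for which some $t\in T(x)$ satisfies
$$|f_t(x+\lambda e)-h(x+\lambda e)|\ge|\lambda|/N\qquad\text{for }|\lambda|\le1/N.\tag{3}$$
It is the projection of a compact subset of $T\times Q$, so it is compact. For each $x\in E$, choose such an index $t_x$.

Let $J$ be a segment of length $1/N$ parallel to $e$. For $x,x'\in E\cap J$,
$$|x-x'|/N\le|f_{t_x}(x')-h(x')|=|f_{t_x}(x')-f_{t_{x'}}(x')|\le C\rho(t_x,t_{x'}).$$
Thus $E\cap J$ is a Lipschitz image of a subset of $T$, and has length zero. By Fubini's theorem, $\operatorname{mes}E=0$.

At almost every $x$ the family is smooth and, by Lemma 4.5 and Rademacher's theorem, $h$ is differentiable. If at such a point $f_t'(x)\ne h'(x)$ for some $t\in T(x)$, then (3) holds for some $e$ and all large $N$. So $x$ lies in one of the countably many null sets $E$. □

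*Proof of Theorem 4.1.* (i) Lemmas 4.5 and 4.6 show that $h$ is locally Lipschitz and that $\partial h(x)=\{h'(x)\}$ almost everywhere. Consequently $\operatorname{rank}h'<p$ almost everywhere on the relatively closed set $\mathrm{Cri}_Ch$. The area and coarea formulas [8, 3.2.3 and 3.2.11] give
$$\int_{\mathbb R^p}\mathcal H^{n-p}\big(\mathrm{Cri}_Ch\cap h^{-1}(y)\big)\,dy=\int_{\mathrm{Cri}_Ch}\sqrt{\det\big(h'(x)h'(x)^\top\big)}\,dx=0.$$
When $n=p$, the measure $\mathcal H^{n-p}$ is the counting measure, and the last assertion follows.

(ii) It suffices to treat $n=1$ and then take the product with the identity of $\mathbb R^{n-1}$. Let $\varphi:T\to\mathbb R$ be Lipschitz with $\operatorname{mes}\varphi(T)>0$. As $T$ is infinite and compact, it has a nonisolated point $t_\infty$. For small $r>0$, the compact set $T_1=\{t:\rho(t,t_\infty)\ge r\}$ still has $\operatorname{mes}\varphi(T_1)>0$.

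Choose a perfect, nowhere dense, compact set $K\subset\varphi(T_1)$ of positive measure, and let $(a_i,b_i)$, $i\ge1$, be its bounded gaps. Choose $t_i\in T$ so that the numbers $\theta_i=\rho(t_i,t_\infty)$ satisfy $0<\theta_i<r/2$ and $\theta_{i+1}\le\theta_i/2$. Define
$$f_t\equiv\varphi(t)\ \ (t\in T_1),\qquad f_{t_\infty}(x)=x,\qquad f_{t_i}(x)=x+\theta_i(x-b_i).$$
For $i<l\le\infty$ we have $\rho(t_i,t_l)\ge\theta_i/2$, and these points are at distance at least $r/2$ from $T_1$. The two coefficients of $f_t$ are therefore Lipschitz in $t$. Extend them to Lipschitz functions on $T$.

Put $h=\max\{a_i,f_{t_i}\}$ on $(a_i,b_i)$ and $h(x)=x$ elsewhere. The definitions agree at $a_i$ and $b_i$, so $h$ is a Lipschitz selection. It is constant immediately to the right of each $a_i$, and the points $a_i$ are dense in $K$. Hence $0\in\partial h(x)$ for all $x\in K$, while $h(K)=K$. □

### 4.2. Families of Hölder smooth maps

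For $j=0$, estimate (1) gives $p-1+d+q/s$. The next proposition gains $d/s$ for those values which are attained along a single selection. Summing entropy over scales is a familiar technique in fractal geometry, see for instance [11]. Here the scales are $\delta,\delta^s,\delta^{s^2},\dots$

**Proposition 4.7.** *Let $h$ be a continuous selection of a family of order $s$, with $d=\dim_PT<1$. Then the set*
$$\Sigma_0(h)=\{h(x):\ x\in\Omega,\ \operatorname{rank}f_t'(x)<p\text{ for some }t\in T(x)\}$$
*has Hausdorff dimension at most $p-1+d+(q-d)/s$.*

*Proof.* Fix $d'>d$ and a closed cube $Q\subset\Omega$. After rescaling, we may assume that $Q=[0,1]^n$. The space $T$ is thin, so $h$ is Lipschitz on $Q$.

Write $T$ as a countable union of sets $S$ such that $\overline{\dim}_BS<d'$ and the $C^{k,\alpha}(Q)$ norms of $f_t$, $t\in S$, are bounded. Both properties pass to the closure of $S$, the second by the Arzelà–Ascoli theorem, so we take $S$ closed. Then
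$$E=\{(t,x)\in S\times Q:\ t\in T(x),\ \operatorname{rank}f_t'(x)<p\}$$
is compact. It is enough to estimate the dimension of its image under $(t,x)\mapsto h(x)$. Let $D>0$ be smaller than this dimension, and let $(t,x)$ be a random point of $E$ whose law is given by Theorem 2.5(iv).

Fix an integer $N\ge1$ and a large number $b$. For $0\le i\le N$, put $b_i=bs^{-i}$ and $\delta_i=2^{-\lfloor b_i\rfloor}$. We consider the following random variables, each with finitely many values:

* $X_i$, the cell containing $x$ in the dyadic partition of $Q$ into cubes of side $\delta_i$;
* $Y_i$, the dyadic cube of side $\delta_i$ containing $h(x)$;
* $\Theta$, the cell containing $t$ in a partition of $S$ into at most $C2^{d'b}$ Borel sets of diameter at most $2^{-b}$.

Let $H$ and $I$ denote Shannon entropy and mutual information in base 2 [7]. For $0\le i<N$, with $C$ independent of $b$ and $i$,
$$H(Y_i)\ge Db_i-C,\qquad H(X_{i+1})\le nb_{i+1},\qquad H(Y_i\mid X_i)\le C.\tag{4}$$
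The first inequality holds because each value of $Y_i$ has probability at most $C\delta_i^D$. The second counts cubes. The third holds because $h$ is Lipschitz.

Once $X_{i+1}$ and $\Theta$ are fixed, $h(x)=f_t(x)$ is a critical value of a map on a given cube of side $\delta_{i+1}$. The maps in question have mutual distances at most $C2^{-b}\le C\delta_{i+1}^s$. Since $\delta_{i+1}^s$ is comparable to $\delta_i$, Lemma 3.4 yields
$$H(Y_i\mid X_{i+1},\Theta)\le(p-1)(b_i-b_{i+1})+C.\tag{5}$$
By (4) and (5),
$$\begin{aligned}I(\Theta;Y_i\mid X_{i+1})&\ge H(Y_i)-H(X_{i+1})-H(Y_i\mid X_{i+1},\Theta)\\&\ge\Big(D-p+1-\frac qs\Big)b_i-C.\end{aligned}$$
On the other hand, $X_{i+1}$ is a function of $X_i$, so the chain rule gives
$$\begin{aligned}I(\Theta;Y_i\mid X_{i+1})&\le I(\Theta;X_i\mid X_{i+1})+I(\Theta;Y_i\mid X_i)\\&\le H(\Theta\mid X_{i+1})-H(\Theta\mid X_i)+C.\end{aligned}$$
The last step uses the third inequality in (4).

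Now sum over $i$. The conditional entropies of $\Theta$ telescope, and we obtain
$$\Big(D-p+1-\frac qs\Big)\,b\sum_{i=0}^{N-1}s^{-i}\le H(\Theta)+CN\le d'b+C(N+1).$$
Divide by $b$, let $b\to\infty$, and then let $N\to\infty$. This gives $D\le p-1+q/s+d'(1-1/s)$. Since $d'>d$ was arbitrary, the proposition follows. □

*Proof of Theorem 4.2.* The space $T$ is thin, so $h$ is locally Lipschitz. Let $A\in\partial h(x)$ have rank less than $p$. Choose $t_0\in T(x)$ and form the space $V$ of Lemma 3.3 with $I=T(x)$. By Lemma 4.5, $A$ and $f_{t_0}'(x)$ agree on $V$.

If $V=\mathbb R^n$, then $h(x)\in\Sigma_0(h)$. Otherwise Lemma 3.3 gives $h(x)\in\Sigma_j$ for some $j\ge1$. Thus
$$h(\mathrm{Cri}_Ch)\subset\Sigma_0(h)\cup\Sigma_1\cup\dots\cup\Sigma_n.$$
In case (i) all these sets are null, by the proof of Theorem 3.2(i) and the inclusion $\Sigma_0(h)\subset\Sigma_0$.

In case (ii) we use Propositions 4.7 and 3.5. The bound (1) is affine in $j$, so its maximum over $1\le j\le q$ is attained at $j=1$ or $j=q$. This proves (2). The three terms of the maximum in (2) are all less than 1 exactly when $d<d_*(q,s)$. □

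### 4.3. Sharpness of the threshold

We use two constructions. The first is a variant of the classical construction of smooth functions with a Cantor set of critical values; compare [4].

Put $\ell_m=2^{-m}/m$ and $\beta_m=2^{-m}/m^3$, and let
$$K=\Big\{\sum_{m\ge1}\eta_m\ell_m:\ \eta_m\in\{0,1\}\Big\}.$$
This Cantor set is null, since it is covered by $2^m$ intervals of length $2^{-m}/(m+1)$. Its gaps of generation $m$ have length
$$\gamma_m=\ell_m-\sum_{i>m}\ell_i\ge\frac{2^{-m}}{m(m+1)}.$$
Fix $\psi\in C^\infty(\mathbb R)$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Given a sequence $c$ with $0\le c_m\le\beta_m$, define $G_c(\sum\eta_m\ell_m)=\sum\eta_mc_m$ on $K$. For a bounded gap $J=(a,a')$, put
$$w_J(x)=G_c(a)+\big(G_c(a')-G_c(a)\big)\,\psi\Big(\frac{x-a}{a'-a}\Big),\qquad x\in\mathbb R.$$
Extend $G_c$ by $w_J$ on each $J$, and by its end values on the two unbounded gaps.

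**Lemma 4.8.** *The function $G_c$ is Lipschitz and $C^1$, and $G_c'=0$ on $K$. The $C^1$ norm of $w_J-G_c(a)$ tends to zero as the generation of $J$ grows. If $c_m\le\beta_m^s$ for all $m$, then $G_c$ is $C^{k,\alpha}$, and it is $C^s$ when $s$ is an integer.*

*Proof.* Put $\bar c_m=\sum_{i\ge m}c_i$, so that $\bar c_m\le2\beta_m=o(\gamma_m)$. Two points of $K$ whose digits first differ at place $m$ are at least $\gamma_m$ apart, and their values differ by at most $\bar c_m$. For a gap of generation $m$ and $i\ge1$, we have $\|w_J^{(i)}\|_\infty\le C_i\bar c_m\gamma_m^{-i}$. This gives the assertion on $w_J$ and shows that $G_c$ is Lipschitz.

Since $K$ is null, $G_c$ is a primitive of $\sum_Jw_J'$. The terms of this series vanish outside disjoint intervals and tend to zero uniformly. The sum is therefore continuous, and it vanishes on $K$.

If $c_m\le\beta_m^s$, then $\bar c_m=o(\gamma_m^s)$. Hence $\sum_Jw_J^{(i)}$ converges uniformly for every integer $1\le i\le s$. The $\alpha$-Hölder constants of the $w_J^{(k)}$ are at most $C\bar c_m\gamma_m^{-s}$, so they are bounded. As the gaps are disjoint, $\sum_Jw_J^{(k)}$ is $\alpha$-Hölder. □

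The coefficients will be chosen by the following rule.

**(R)** Let $(b_i)$ be a countable family of positive numbers tending to zero, and let $M\subset\mathbb N$. Suppose that $\#\{i:b_i\ge2^{-v}\}\ge\#(M\cap[1,v])$ for all integers $v\ge v_0$. Then there are numbers $0\le c_i\le b_i$ whose nonzero terms are the numbers $2^{-v}$, $v\in M$, $v\ge v_0$, each occurring once.

Indeed, if $v\ge v_0$ is the $l$-th element of $M$, assign $2^{-v}$ to the $l$-th largest $b_i$. When applying (R) we use
$$\#\{m:\beta_m\ge2^{-v}\}=v-O(\log v),\qquad\#\{m:\beta_m^s\ge2^{-v}\}=\frac vs-O(\log v).\tag{6}$$

The second construction produces selections of affine functions. Sets of affine functions carry the metric of their coefficients. We use maximum norms, and number the coordinates of $\mathbb R^{j+1}$ from 0 to $j$.

**Lemma 4.9.** *Let $j\ge1$. For all large $m$, let $Z_m\subset\mathbb R^{j+1}$ be a finite set containing 0 and at least one other point. Assume that $Z_m$ lies in the hyperplane $\{a_{\iota(m)}=0\}$, and that $\iota(m)$ takes each value $0,\dots,j$ infinitely often. Let $\Delta_m=\max_{z\in Z_m}|z|$, let $\sigma_m$ be the least distance between distinct points of $Z_m$, and assume that $\Delta_{m+1}/\sigma_m\to0$.*

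*For $m_0$ large enough, put $Z=\{\sum_{m\ge m_0}z_m:z_m\in Z_m\}$, and let $A_0,\dots,A_j$ be its coordinate projections. Then there is a compact set $T$ of affine functions on $\mathbb R^j$ such that:*

(a) *$T$ is the union of a countable set and affine copies of $A_0,\dots,A_j$;*

(b) *some Lipschitz selection of $T$ has $a_0+\dots+a_j$ as a Clarke critical value for every $a\in Z$.*

*Proof.* Since $\sigma_m\le\Delta_m$, the series $\sum\Delta_m$ converges and $Z$ is compact. Choose vectors $v_0,\dots,v_j$ spanning $\mathbb R^j$ with $\sum v_i=0$. The equations
$$y=\langle v_i,x\rangle+(j+1)a_i\qquad(0\le i\le j)$$
define a linear isomorphism $a\mapsto(x,y)=(X(a),Y(a))$, with $Y(a)=\sum a_i$. On the hyperplane $\{a_i=0\}$ we have $y=\langle v_i,x\rangle$, so $X$ is injective there. Choose $\kappa\ge1$ such that $|X(a)|\le\kappa|a|$ and $|\langle v_i-v_l,x\rangle|\le\kappa|x|$ always, and $|a|\le\kappa|X(a)|$ on the coordinate hyperplanes. Put
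$$r_m=\frac{\sigma_m}{3\kappa},\qquad r_m'=3\kappa\Delta_{m+1},\qquad\theta_m=\frac{2\kappa r_m'}{r_m}.$$
Then $\theta_m\to0$. Take $m_0$ so large that $r_m'\le r_m/2$ for $m\ge m_0$.

*Step 1: nested cubes.* A word of level $m$ is a sequence $\omega=(z_{m_0},\dots,z_m)$ with $z_l\in Z_l$. The empty word has level $m_0-1$, and $\omega^-$ denotes $\omega$ with its last letter removed. Let $a^\omega$ be the sum of the letters, and put
$$x_\omega=X(a^\omega),\qquad\phi_\omega(x)=\langle v_{\iota(m+1)},x\rangle+(j+1)a^\omega_{\iota(m+1)}.$$
The last letter has zero coordinate of index $\iota(m)$, so for nonempty $\omega$,
$$\phi_\omega(x_\omega)=Y(a^\omega)=\phi_{\omega^-}(x_\omega).\tag{7}$$
For $m\ge m_0$, let $Q_\omega$ and $Q_\omega'$ be the closed cubes with center $x_\omega$ and radii $r_m$ and $r_m'$.

The centers belonging to distinct children of a word of level $m$ are at least $3r_{m+1}$ apart, so their cubes are disjoint. These cubes lie within distance $2\kappa\Delta_{m+1}<r_m'$ of the center of the parent. For nonempty $\omega$, they are thus contained in $Q_\omega'$ and miss a nonempty open subset $O_\omega$ of it.

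*Step 2: the selection.* Put $b_\omega(x)=\theta_m(r_m-|x-x_\omega|)$ on $Q_\omega$. Start with $h_{m_0-1}=\phi_\emptyset$. Define $h_m=h_{m-1}$ outside the cubes $Q_\omega$ of level $m$, and
$$h_m=\operatorname{median}\{\phi_{\omega^-}-b_\omega,\ \phi_\omega,\ \phi_{\omega^-}+b_\omega\}\quad\text{on }Q_\omega.$$
By (7), $|\phi_\omega-\phi_{\omega^-}|\le\kappa r_m'\le b_\omega$ on $Q_\omega'$. Hence $h_m=\phi_\omega$ on $Q_\omega'$, and likewise $h_{m-1}=\phi_{\omega^-}$ on $Q_\omega$.

Since $b_\omega$ vanishes on the boundary of $Q_\omega$, the functions $h_m$ are continuous. They are piecewise affine with uniformly bounded slopes, and $|h_m-h_{m-1}|\le2\kappa r_m'$. They therefore converge uniformly to a Lipschitz function $h$, and $h=\phi_\omega$ on $O_\omega$.

*Step 3: the family.* Let $T_0$ consist of the functions $\langle v_i,\cdot\rangle+(j+1)a$ with $a\in A_i$, $0\le i\le j$. It is compact and contains every $\phi_\omega$. Obtain $T$ by adding all functions
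$$\phi_{\omega^-}(x)\pm\theta_m\big(r_m\pm(x-x_\omega)_l\big),\qquad1\le l\le j,$$
with independent signs. There are finitely many at level $m$, and they are within $O(\theta_m)$ of $T_0$. So $T$ is compact and satisfies (a).

If $x$ lies in no cube of some level $m$, then $h(x)=h_{m-1}(x)$ is the value at $x$ of a member of $T$. The remaining points are exactly the points $x=X(a)$, $a\in Z$. For such a point, taking limits along its words gives
$$h(x)=\lim\phi_\omega(x)=Y(a)=\langle v_0,x\rangle+(j+1)a_0.$$
Thus $h$ is a selection of $T$. The corresponding sets $O_\omega$ converge to $x$, and $h$ has gradient $v_{\iota(m+1)}$ on them. Hence $\partial h(x)$ contains every $v_i$, and so contains 0. This proves (b). □

*Proof of Theorem 4.3.* It suffices to construct real functions on $\mathbb R^q$ whose Clarke critical values contain a nondegenerate interval. Indeed, we may then pass to $(f_t(x),z)$ and $(h(x),z)$ with $z\in\mathbb R^{p-1}$. We give one example for each term of $d_*(q,s)$.

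*First term: $d=(s-q)/(s-1)$.* Here $0\le d<1$ and $d+(q-d)/s=1$. Choose $P\subset\mathbb N$ with
$$\#(P\cap[1,v])=dv+\sqrt v+O(1).\tag{8}$$
We choose sequences $c^0,c^1,\dots,c^q$ subject to the following restrictions:

* $c^0$ vanishes outside $P$, and $c_m^0\le\beta_m$;
* $c^1$ vanishes on $P$, and $c_m^1\le\beta_m^s$;
* $c_m^i\le\beta_m^s$ for $2\le i\le q$ and all $m$.

By (6) and (8), the number of available places whose upper bound is at least $2^{-v}$ equals
$$dv+\sqrt v+\frac{qv}s-\frac{dv}s-\sqrt{\frac vs}+O(\log v)=v+(1-s^{-1/2})\sqrt v+O(\log v).$$
This exceeds $v$ for large $v$. By (R) with $M=\mathbb N$, we can arrange that the nonzero coefficients are the numbers $2^{-v}$, $v\ge v_0$. Put
$$g(x)=\sum_{i=1}^qG_{c^i}(x_i),\qquad h(x)=G_{c^0}(x_1)+g(x).$$
Then $h$ is $C^1$ and $h'=0$ on $K^q$. As $c^0$ and $c^1$ have disjoint supports, $h(K^q)$ consists of all subsums of $\sum_{v\ge v_0}2^{-v}$, which form an interval.

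Let $T\subset C^1_b(\mathbb R)$ consist of the constants in $A=G_{c^0}(K)$ and the countably many functions $w_J$ associated with $c^0$. It is compact by Lemma 4.8. The functions $f_t(x)=t(x_1)+g(x)$ form a family of order $s$, and $h$ is a selection of it. The set $A$ is covered by $2^{\#(P\cap[1,v])}$ intervals of length $2^{-v}$. Hence $\dim_PT\le d$.

*Second term: $d=(s-q+1)/(2s)$.* Put $\lambda=(q-1)/s\in(0,1)$, so that $2d=1-\lambda$. For large $m$, split $\{m^2+1,\dots,(m+1)^2\}$ into the set $M_m$ of its last $\lfloor2\lambda m-\sqrt m\rfloor$ elements and the set $B_m$ of the others. The union $M$ of the sets $M_m$ satisfies
$$\#(M\cap[1,v])\le\lambda v-\tfrac12v^{3/4}\quad\text{for large }v.$$
By (6) and (R), there are sequences $c^2,\dots,c^q$ with $c_m^i\le\beta_m^s$ whose nonzero terms are the numbers $2^{-v}$, $v\in M$, $v\ge v_0$. All subsums of these numbers are critical values of $g(x_2,\dots,x_q)=\sum_{i\ge2}G_{c^i}(x_i)$.

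Apply Lemma 4.9 with $j=1$ and
$$Z_m=\Big\{\Big(\sum_{v\in B_m}\eta_v2^{-v}\Big)e_i:\ \eta_v\in\{0,1\}\Big\},\qquad i\equiv m\pmod2.$$
This is possible because $\Delta_{m+1}/\sigma_m\le2^{-\#M_m}\to0$. We obtain a compact set $T$ of affine functions on $\mathbb R$ and a selection $\tilde h$. The nonzero binary digits of the points of $A_i$ lie in a set of places of density $(1-\lambda)/2=d$. So $\dim_PT\le d$.

The functions $t(x_1)+g(x_2,\dots,x_q)$, $t\in T$, form a family of order $s$, with selection $h=\tilde h(x_1)+g(x_2,\dots,x_q)$. Since $g$ is $C^1$, the sum of a Clarke critical value of $\tilde h$ and a critical value of $g$ is a Clarke critical value of $h$. Every large integer belongs to $M$ or to some $B_m$, so these sums cover an interval.

*Third term: $d=1/(q+1)$.* Put $L_m=2^{-(m+1)^2}$ and $N_m=L_{m-1}/L_m=2^{2m+1}$. Let $i(m)$ take each value modulo $q+1$ infinitely often. For an integer $0\le\eta<N_m$, let $\zeta\in\{0,\dots,m-1\}$ be its residue modulo $m$, and put
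$$z_m(\eta)=L_m\Big[\big(\eta-(m+1)\zeta\big)e_{i(m)}+(m+1)\zeta\,e_{i(m)+1}\Big]\in\mathbb R^{q+1}.$$
Let $Z_m$ be the set of these vectors. Since $q+1\ge3$, we may take $\iota(m)=i(m)+2$ modulo $q+1$.

The two integer coefficients in the bracket are multiples of $m$ and $m+1$, respectively, and their sum is $\eta$. Hence $\sigma_m\ge mL_m$. Their absolute values are at most $N_m$, so $\Delta_{m+1}\le L_m$. Lemma 4.9 therefore applies with $j=q$. The resulting selection has as Clarke critical values all sums $\sum_{m\ge m_0}\eta_mL_m$ with $0\le\eta_m<N_m$, that is, all points of $[0,L_{m_0-1}]$.

The $i$-th projection of $Z_l$ has at most $N_l$ points if $i=i(l)$, and at most $l$ points otherwise. Thus $A_i$ is covered by $R_{i,m}$ intervals of length $4L_m$, where
$$\log_2R_{i,m}\le m\log_2m+\sum_{l\le m,\ i(l)=i}(2l+1).\tag{9}$$
For $i(m)\equiv m$, the right side is $m^2/(q+1)+o(m^2)$. Hence $\dim_PT\le1/(q+1)$.

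*Conclusion.* The example corresponding to the smallest term has $\dim_PT\le d_*(q,s)$, and Theorem 4.2 forces equality. By Lemma 4.8 its members are $C^s$ when $s$ is an integer. This proves (i). Assertion (ii) follows in the same way from the third example, because $d_*(q,q+1)=1/(q+1)$.

For (iii), modify the third example by taking $i(m)\equiv\nu$ for $\nu!\le m<(\nu+1)!$. If $\nu\not\equiv i$ and $m=(\nu+1)!-1$, the right side of (9) is at most $m\log_2m+(\nu!)^2=o(m^2)$. So every $A_i$, and hence $T$, has Hausdorff dimension zero. □

**Remark 4.10.** The preparatory theorem can fail where the selection theorem holds. Let $q\ge2$, $q<s<q+1$ and $d=1-q/s$, so that $d<d_*(q,s)$. Choose $P$ as in (8), and let $A$ be the set of subsums of $\sum_{v\in P}2^{-v}$. Then $\dim_PA\le d$.

Rule (R) with $M=\mathbb N\setminus P$ gives a $C^{k,\alpha}$ function $g=\sum_{i=1}^qG_{c^i}(x_i)$ whose critical values include all subsums of $\sum_{v\notin P,\,v\ge v_0}2^{-v}$. The strongly critical values of the family $(g+a)_{a\in A}$ therefore contain an interval.

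**Remark 4.11.** In the example for the first term, no bound on the $C^{k,\alpha}$ norms uniform in $t$ is claimed, in agreement with Definition 2.1. We do not determine whether such a bound would raise that part of the threshold.

## 5. Some applications in optimization and nonsmooth equations

The following consequences are modeled on those in [2, 10]. Throughout this section, $h$ is a continuous selection satisfying the hypotheses of one of the following: Theorem 4.1(i) with $n=p$; Theorem 4.2(i); or Theorem 4.2(ii) with $s\ge q$ and $d<d_*(q,s)$. Thus $\operatorname{mes}h(\mathrm{Cri}_Ch)=0$.

### 5.1. Applications in optimization

**Proposition 5.1.** *For almost every $y\in\mathbb R^p$ the following holds. If $\varphi:\Omega\to\mathbb R$ is locally Lipschitz and $\bar x$ is a local minimizer of $\varphi$ subject to $h(x)=y$, then there are $A\in\partial h(\bar x)$ and $\mu\in\mathbb R^p$ with $0\in\partial\varphi(\bar x)+A^\top\mu$.*

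*Proof.* Let $y\notin h(\mathrm{Cri}_Ch)$. Clarke's multiplier and chain rules [6, Theorems 6.1.1 and 2.6.6] give $(\lambda,\mu)\ne0$ with $\lambda\ge0$, and $A\in\partial h(\bar x)$, such that $0\in\lambda\partial\varphi(\bar x)+A^\top\mu$. As $A$ has rank $p$, we must have $\lambda>0$. Divide by $\lambda$. □

Let $\mathcal K\ne\{0\}$ be a pointed convex cone in $\mathbb R^p$. A value $h(\bar x)$ is *locally Pareto optimal* if $h(B)\cap(h(\bar x)-\mathcal K)=\{h(\bar x)\}$ for some ball $B$ about $\bar x$.

**Proposition 5.2.** *The locally Pareto optimal values of $h$ form a null set.*

*Proof.* If $\bar x\notin\mathrm{Cri}_Ch$, then $h$ maps each neighborhood of $\bar x$ onto a neighborhood of $h(\bar x)$, by Pourciau's interior mapping theorem [16]. Every locally Pareto optimal value is therefore a Clarke critical value. □

### 5.2. An application to nonsmooth equations

**Proposition 5.3.** *Let $n=p$. For almost every $y$, each solution of $h(x)=y$ has a neighborhood which $h$ maps bijectively onto a neighborhood of $y$, with Lipschitz inverse. For these $y$, every compact subset of $\Omega$ contains only finitely many solutions.*

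*Proof.* For $y\notin h(\mathrm{Cri}_Ch)$, the first assertion is Clarke's inverse function theorem [6, Theorem 7.1.1]. The solution set is then closed and discrete in $\Omega$. □

## References

[1] L. Barbet, M. Dambrine, A. Daniilidis: *The Morse-Sard theorem for Clarke critical values*, Adv. Math. 242 (2013) 217–227.

[2] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford: *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math. 212(2) (2016) 757–790.

[3] S. M. Bates: *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc. 117(1) (1993) 279–283.

[4] S. M. Bates, A. Norton: *On sets of critical values in the real line*, Duke Math. J. 83 (1996) 399–413.

[5] J. M. Borwein, W. B. Moors: *Essentially smooth Lipschitz functions*, J. Funct. Analysis 149(2) (1997) 305–351.

[6] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

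[7] T. M. Cover, J. A. Thomas: *Elements of Information Theory*, 2nd ed., Wiley, Hoboken (2006).

[8] H. Federer: *Geometric Measure Theory*, Springer, New York (1969).

[9] A. Ferone, M. V. Korobkov, A. Roviello: *On some universal Morse-Sard type theorem*, arXiv:1706.05266.

[10] T. X. D. Ha: *Versions of the Sard theorem for essentially smooth Lipschitz maps and applications in optimization and nonsmooth equations*, J. Convex Analysis 28(1) (2021) 157–178.

[11] M. Hochman, P. Shmerkin: *Local entropy averages and projections of fractal measures*, Ann. of Math. 175 (2012) 1001–1059.

[12] T. Keleti: *A peculiar set in the plane constructed by Vituškin, Ivanov and Melnikov*, Real Anal. Exchange 20(1) (1994/95) 291–312.

[13] T. Keleti, A. Máthé, O. Zindulka: *Hausdorff dimension of metric spaces and Lipschitz maps onto cubes*, Int. Math. Res. Notices (2014) 289–302; arXiv:1203.0686.

[14] P. Mattila: *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge (1995).

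[15] C. G. Moreira: *Hausdorff measures and the Morse-Sard theorem*, Publ. Mat. 45 (2001) 149–162.

[16] B. H. Pourciau: *Analysis and optimization of Lipschitz continuous mappings*, J. Optimization Theory Appl. 22 (1977) 311–351.

[17] A. Sard: *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc. 48 (1942) 883–890.

[18] A. G. Vitushkin, L. D. Ivanov, M. S. Mel'nikov: *Incommensurability of the minimal linear measure with the length of a set*, Dokl. Akad. Nauk SSSR 151(6) (1963) 1256–1259.

[19] H. Whitney: *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935) 514–517.

[20] Y. Yomdin: *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983) 495–515.
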